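# Optimal Inapproximability of Subpopulation Repairs for Causal Claims

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal claim can be audited by searching for a subpopulation whose removal moves the average treatment effect (ATE) into a target range. Gabbay et al. proved that this problem is NP-complete. Their proof uses an exact target, exponentially large outcomes, and one attribute per tuple. It leaves open whether an efficient algorithm can find a subpopulation that achieves a reasonable part of the requested shift.

We show that none can, unless P = NP. For every $\delta>0$, on databases with $n$ tuples, binary outcomes, and at most $n^{\delta}$ binary attributes, it is NP-hard to distinguish two cases. In the first, removing one conjunctive pattern shifts the ATE by a prescribed constant. In the second, no pattern shifts it by more than $n^{-1+\delta}$. The exponent is optimal, and the result holds simultaneously for stratification, linear regression, and inverse propensity weighting. The proof also strengthens Feldman's hardness theorem for monomials, from agreement $1-\varepsilon$ versus $1/2+\varepsilon$ to agreement $1-o(1)$ versus $1/2+n^{-1+\delta}$.

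In contrast, for the stratified ATE, a minimum repair by tuple deletions can be computed exactly in polynomial time whenever the target range has inverse-polynomial width relative to the range of the outcomes.

## 1 Introduction

An estimated effect that vanishes when one identifiable group is left out should be read differently from an effect that holds throughout the data. Gabbay, Guan, Almagor, Rezig, Youngmann, and Salimi [1] formalize this check as *cardinality repair for causal effect targeting* (CaRET). The task is to delete as few tuples as possible so that the ATE enters a given interval. The deleted set is either arbitrary or described by a *pattern*, that is, a conjunction of attribute–value predicates.

They prove both versions NP-complete. Tuple removal is shown hard by a reduction from Subset-Sum, and pattern removal by adding attributes that make every set of tuples a pattern. In both cases the difficulty lies in hitting a number exactly, which an analyst rarely needs to do. We therefore ask: **if some subpopulation overturns a causal claim, can we efficiently find one that changes the estimate noticeably?**

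**Example 1.1 (Nullifying an effect).** In the German Credit study of [1], the pattern search finds no subgroup below 20% of the data that takes the ATE from $0.13$ to $0\pm0.01$. Our results show that, in the worst case, such a failure says very little. Among databases with ATE $0.13$, it is NP-hard to tell those where a pattern covering about 13% of the tuples brings the ATE to $o(1)$ from those where every pattern leaves it within $n^{-0.99}$ of $0.13$.

**Example 1.2 (Reversing an effect).** Among databases with binary outcomes and ATE $0.99$, it is NP-hard to tell those where a pattern drives the ATE below $-0.99$ from those where no pattern changes it by more than $n^{-0.99}$.

Our contributions are the following.

- **Optimal hardness for pattern removal (Sections 4 and 5).** We prove a gap between a constant shift and a shift of $n^{-1+\delta}$, using a deterministic reduction and only $n^\delta$ binary attributes. A simple algorithm achieves a shift of $\Omega(1/n)$, so the exponent cannot be improved.
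- **Richer patterns and learning (Section 4).** With polynomially many attributes, hardness persists when the algorithm may remove any Boolean combination of $n^{1-\delta}$ patterns, as long as it keeps a constant fraction of the data. This covers disjunctions, which [1] leaves to future work. We also show that fitting a noisy monomial with any inverse-polynomial advantage is NP-hard.
- **An exact algorithm for tuple removal (Section 6).** For the stratified ATE, we compute a minimum repair in time polynomial in the input length and in $R/\epsilon$. Here $R$ is the range of the outcomes and $\epsilon$ is the tolerance. At moderate precision, the two repair models thus have entirely different complexity.

## 2 Related work

**Robustness to data removal.** Broderick, Giordano, and Meager [2] proposed measuring robustness by the number of deletions that overturn a conclusion. For least squares in dimension $d$, Moitra and Rohatgi [3] gave algorithms for a fractional version and ruled out time $n^{o(d)}$ under the Exponential Time Hypothesis. Freund and Hopkins [4] solved the sign-flipping problem for a difference of means by sorting. Later work gives certificates [5] and exact methods for linear-fractional estimands [6]. These papers allow arbitrary deleted sets. The closest result for patterns is the NP-completeness theorem of [1].

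**Maximum agreement for monomials.** A pattern over binary attributes is a monomial. Kearns and Li [7] proved that finding the monomial that best fits labeled examples is NP-hard. Feldman [8, 9] proved that distinguishing agreement $1-\varepsilon$ from $1/2+\varepsilon$ is NP-hard for every constant $\varepsilon>0$. Under a randomized quasi-polynomial-time assumption, he also obtained subconstant values such as $\varepsilon=2^{-c\sqrt{\log m}}$ in dimension $m$. The constant-$\varepsilon$ theorem was extended to bounded-width CNF hypotheses [10] and to halfspace hypotheses [11], two classes that we do not treat. To our knowledge, NP-hardness at inverse-polynomial advantage was not known for monomials.

**Techniques.** We use the low-error PCP of Dinur et al. [12, 13] and Zuckerman's dispersers [14] as black boxes. Several other ideas are borrowed:

- Using accepting local views as objects, and amplifying with a disperser, comes from the hardness of Clique [15, 14].
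- Random noise that penalizes long monomials, and moment-matching distributions that an OR can distinguish, appear in [11].
- Such distributions are studied in visual cryptography [16] and bounded indistinguishability [17]. We need an explicit version with small support.
- Keeping the two extreme values of each bucket is the Subset-Sum technique of Kellerer et al. [18]; see also [19].

The new ingredients are an ordered family of example pairs, almost all of which cancel exactly under every pattern, and a composition that preserves this cancellation while making the number of attributes small relative to the number of tuples.

## 3 Background

**Databases and the ATE.** A database $D$ is a bag of $n$ tuples over a binary treatment $T$, a rational outcome $O$, and categorical attributes $A_1,\dots,A_m$. A set $\mathbf Z$ of these attributes is designated as the confounders. The *stratified* ATE is the empirical adjustment formula

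$$
ATE_D=\sum_{z}\frac{n_z}{n}\,\bigl(\bar O_{z,1}-\bar O_{z,0}\bigr). \tag{1}
$$

Here $n_z$ counts the tuples with $\mathbf Z=z$, and $\bar O_{z,b}$ is the mean outcome of those that also have $T=b$. The value is defined when $D$ is nonempty and every nonempty stratum contains both treatment values.

Two other estimators are used in [1]. One is the coefficient of $T$ in a linear regression, which we take to include an intercept. The other is normalized inverse propensity weighting (IPW) with a logistic, possibly $\ell_2$-regularized, propensity model.

**Matched databases.** We call $D$ *matched* if all its entries lie in $\{0,1\}$ and its tuples are partitioned into *units*. A unit consists of one treated and one control tuple that agree on $A_1,\dots,A_m$. Its *effect* is the treated outcome minus the control outcome.

**Proposition 3.1.** *On a nonempty matched database, for every choice of $\mathbf Z$, all three estimators equal the average effect of the units.*

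A deletion defined by $A_1,\dots,A_m$ removes whole units and keeps the database matched. Our hardness results therefore do not depend on the estimator or the confounders.

**Tools from complexity theory.** Logarithms are in base 2. Throughout, $\Phi$ is a 3-CNF formula, padded if necessary to be sufficiently long. A *reduction* is a deterministic polynomial-time algorithm.

**Theorem 3.2** ([12]; see [13, Theorem 1.5]). *For every $\gamma\in(0,1)$ there are a constant $q$ and a reduction from $\Phi$ to a multiset $\mathcal C$ of constraints with the following properties, where $\lambda=(\log|\Phi|)^\gamma$. Each constraint involves at most $q$ variables from a set $V$, over an alphabet $\Sigma$ of size $2^{O(\lambda)}$. If $\Phi$ is satisfiable, some assignment satisfies all constraints. Otherwise, every assignment satisfies at most a $2^{-\lambda}$ fraction.*

There is one constraint per random string of the verifier, so $|\mathcal C|$ is a power of two.

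**Theorem 3.3** ([14, Theorem 1.9]). *For every $\zeta\in(0,1)$ there is a constant $\kappa$ such that, for all large $\ell$ and $2^{-\ell}\le s\le 1/2$, there is a polynomial-time computable map $G:\{0,1\}^\ell\times[d]\to\{0,1\}^{\ell'}$ with $d\le\kappa\ell/\log(1/s)$ and $\ell'\ge\ell/\kappa$ that satisfies*

$$|X|\ge2^{\zeta\ell}\ \Longrightarrow\ |G(X\times[d])|\ge s\,2^{\ell'}\qquad\text{for all }X\subseteq\{0,1\}^\ell .$$

## 4 Problem Formulation and Results

A *pattern* $\psi$ is a conjunction of predicates $A_i=a_i$, and $\psi(D)$ is the bag of tuples that satisfy it. The empty conjunction deletes everything and is never a repair. The following problems are from [1].

**Problem 1 (Tuple removal).** Given $D$, a target $ATE_d$, and $\epsilon>0$, find a smallest $\Gamma\subseteq D$ such that $ATE_{D\setminus\Gamma}$ is defined and lies in $[ATE_d-\epsilon,\,ATE_d+\epsilon]$.

**Problem 2 (Pattern removal).** Solve the same problem with $\Gamma$ restricted to the form $\psi(D)$.

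The decision versions include a bound on $|\Gamma|$. All proofs are in the Appendix.

### Pattern Removal

Fix rationals $-1\le\tau<\mu<1$, the target and initial effects, and let

$$\rho=\frac{\mu-\tau}{1-\tau}\in(0,1).$$

**Theorem 4.1 (Main theorem).** *For all $\delta,\beta\in(0,1)$ there is a reduction from $\Phi$ to a matched database $D$ with $n$ tuples, $m\le n^\delta$, and $ATE_D=\mu$, such that the following hold with $\eta=2^{-(\log n)^\beta}$.*

1. *If $\Phi$ is satisfiable, some pattern $\psi$ has $|\psi(D)|\le(\rho+\eta)n$ and $|ATE_{D\setminus\psi(D)}-\tau|\le\eta$.*
2. *If $\Phi$ is unsatisfiable, every pattern $\psi$ with at least one predicate has $|ATE_{D\setminus\psi(D)}-\mu|\le n^{-1+\delta}$.*

**Corollary 4.2.** *For every fixed rational $\epsilon\in(0,\mu-\tau)$, Problem 2 with $ATE_d=\tau$ is NP-complete on matched databases with $m\le n^\delta$. Even when a repair of size at most $(\rho+\eta)n$ is promised, it is NP-hard to find a pattern, of any size, whose removal changes the ATE by more than $n^{-1+\delta}$. Both statements hold for the average outcome (AVG), with initial value $(1+\mu)/2$, target $(1+\tau)/2$, and tolerance $\epsilon/2$.*

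The parameters of Theorem 4.1 are essentially the best possible.

**Proposition 4.3.** *Let $D$ be matched with $ATE_D=\mu$. Suppose that removing a pattern of size at most $\rho' n$, where $\rho'<1$, lowers the ATE to $\tau'<\mu$. Then:*

1. *$\rho'\ge(\mu-\tau')/(1-\tau')$.*
2. *One can find in polynomial time a pattern of size at most $\rho' n$ that lowers the ATE by at least $2(\mu-\tau')(1-\rho')/(\rho' n)$.*

By part 1, the repair in Theorem 4.1 is asymptotically as small as any repair of a matched database can be. By part 2, the bound $n^{-1+\delta}$ cannot be replaced by $o(1/n)$ unless P = NP. Finally, binary data have at most $3^m$ consistent patterns, so a reduction with $m=n^{o(1)}$ would put NP in subexponential time.

More expressive descriptions do not remove the hardness. An *$r$-combination* is an arbitrary Boolean function of $r$ patterns, such as their disjunction.

**Theorem 4.4.** *For all $\delta,\beta\in(0,1)$ there is a reduction from $\Phi$ to a matched database $D$ with $n$ tuples, $m=n^{O(1)}$, and $ATE_D=\mu$, for which part 1 of Theorem 4.1 holds. If $\Phi$ is unsatisfiable, then for every $r$ and every $r$-combination $\varphi$ with $\varphi(D)\ne D$,*

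$$|ATE_{D\setminus\varphi(D)}-\mu|\le\frac{r\,n^{\delta}}{|D\setminus\varphi(D)|}.$$

For instance, a union of $n^{1-2\delta}$ patterns that keeps a constant fraction of the data moves the ATE by only $O(n^{-\delta})$.

Theorem 4.1 follows from a statement about labeled examples. A *sample* $S$ of size $n$ and dimension $m$ consists of two multisets $X^+,X^-$ in $\{0,1\}^m$, each with $n$ elements. A Boolean function $\varphi$ *$\eta$-separates* $S$ if it accepts at least a $1-\eta$ fraction of $X^+$ and at most an $\eta$ fraction of $X^-$. Its *discrepancy* is

$$\operatorname{disc}_S(\varphi)=\Bigl|\sum_{x\in X^+}\varphi(x)-\sum_{x\in X^-}\varphi(x)\Bigr| .$$

Thus $\varphi$ labels at most a $\frac12+\operatorname{disc}_S(\varphi)/(2n)$ fraction of the examples correctly.

**Theorem 4.5.** *For all $\delta,\beta\in(0,1)$ there is a reduction from $\Phi$ to a sample $S$ of size $n\ge|\Phi|$ and dimension $m\le n^\delta$ such that:*

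1. *If $\Phi$ is satisfiable, some pattern $2^{-(\log n)^\beta}$-separates $S$.*
2. *If $\Phi$ is unsatisfiable, every pattern has discrepancy at most $n^\delta$.*

**Corollary 4.6.** *Fix $a\ge1$ and $\beta\in(0,1)$. Given labeled examples in $\{0,1\}^m$ on which some monomial has error at most $2^{-(\log m)^\beta}$, it is NP-hard to find a monomial, or a decision tree with at most $m^a$ leaves, whose error is at most $\frac12-m^{-a}$.*

### Tuple Removal

**Theorem 4.7.** *Let $R$ be the difference between the largest and smallest outcomes in $D$. For the stratified ATE with any number of confounders, Problem 1 can be solved in time polynomial in the input length and $R/\epsilon$. The algorithm returns a minimum repair or correctly reports that none exists.*

Neither the repair size nor the target range is relaxed. In particular, the hard instances of [1], in both models, become easy once $\epsilon\ge R/n^{O(1)}$.

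## 5 Overview of the Reduction

Random labels typically produce discrepancy of order $\sqrt n$. To reach $n^\delta$, we arrange for the examples to cancel exactly.

**Tests.** Each test consists of a constraint and a sparse set of forbidden variable–value pairs. A single assignment rarely meets the forbidden set. If $\Phi$ is unsatisfiable, a short list of values can satisfy few constraints, while a long list almost always meets the forbidden set.

**Twins.** We bundle tests with a disperser and create two nearly identical examples for each of the $N$ bundles. Apart from one exceptional pair, a pattern can tell two twins apart only by committing to values that satisfy their bundle. Each commitment restricts the pattern on all later bundles. If the pattern told many pairs apart, its early commitments would form a list that both satisfies many bundles and avoids many forbidden sets, which is impossible.

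**Composition.** The twins may have more attributes than examples. We therefore concatenate $t$ of them, with indices given by a Reed–Solomon codeword of degree at most $k$. The label is shared among the $t$ choices of twin so that any $k$ choices reveal nothing about it. A codeword then contributes to the discrepancy only if the pattern tells the twins apart in $k+1$ positions, and the symbols in those positions determine the codeword. The number of examples grows to about $N^{k+1}$, while the dimension grows only by the factor $t=N^{o(1)}$.

## 6 An Exact Algorithm for Tuple Removal

Shift the outcomes into $[0,R]$, which does not change (1). To *trim* a finite set of numbers at width $w$, keep only the smallest and largest elements in each bucket $[iw,(i+1)w)$, $i\in\mathbb Z$. Sums of sets below are Minkowski sums. Every stored number carries a set of retained tuples that realizes it.

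1. **Treatment arms.** For each stratum $z$ and treatment value $b$, compute sets $S_{z,b,j}$ of sums of $j$ outcomes. Start with $S_{z,b,0}=\{0\}$ and all other sets empty. For each tuple of the arm, with outcome $o$, simultaneously replace every $S_{z,b,j}$, $j\ge1$, by $S_{z,b,j}\cup(S_{z,b,j-1}+o)$. Trim at width $2\epsilon/n$ after each tuple.

2. **Strata.** Let $C_{z,0}=\{0\}$. For $j\ge1$, compute the following set and trim it at width $2\epsilon$:
$$C_{z,j}=\bigcup_{\substack{j_0+j_1=j\\ j_0,j_1\ge1}}\Bigl(\frac{j}{j_1}S_{z,1,j_1}-\frac{j}{j_0}S_{z,0,j_0}\Bigr).$$

3. **Merging.** Start with $U_0=\{0\}$ and all other $U_j$ empty. For each stratum $z$, simultaneously replace every $U_j$ by $\bigcup_{i=0}^{j}(U_{j-i}+C_{z,i})$, and trim at width $2\epsilon$.

4. **Output.** Find the largest $j\ge1$ such that $U_j$ meets $[j(ATE_d-\epsilon),\,j(ATE_d+\epsilon)]$. Delete all tuples outside the corresponding retained set. If there is no such $j$, report that no repair exists.

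## 7 Conclusion & Future Work

For the stratified ATE, tuple removal is hard only at very high numerical precision. Pattern removal stays hard with binary data and a wide target range. In the worst case, no efficient method improves on removing the best single group of identical attribute values by more than a factor $n^\delta$.

Two questions remain. The first is whether the error $\eta$ in Theorem 4.1 can be made polynomially small; in our proof it is limited by Theorem 3.2. The second concerns description length. The patterns in our satisfiable instances are long, and it would be useful to know how well one can do when a short influential pattern is promised.

## Appendix

## A Proofs

### A.1 Proof of Proposition 3.1

Let $\bar e$ be the average effect of the $n/2$ units. In each stratum, the difference of means is the average effect of the units in that stratum. Hence (1) equals $\bar e$.

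The vector $T-\frac12$ is orthogonal to every function of $\mathbf Z$, including constants. The regression coefficient of $T$ is therefore

$$\frac{\langle T-\frac12,\,O\rangle}{\|T-\frac12\|^2}=\frac{\frac12\cdot\frac n2\,\bar e}{n/4}=\bar e .$$

By the same orthogonality, the logistic objective has zero gradient at the zero parameter, with or without the penalty. The loss is strictly convex in the linear predictors and the penalty is convex, so every minimizer gives all tuples propensity $1/2$. Normalized IPW is then the difference of the two means, which is $\bar e$. ∎

### A.2 Proof of Theorem 4.5

We prove three lemmas and then combine them.

Fix $\gamma\in(0,1)$ and apply Theorem 3.2. Let $M=|\mathcal C|$ and $h=2^{\lfloor\lambda/(3q+1)\rfloor}$. We identify assignments and partial assignments with subsets of $V\times\Sigma$. A set $L\subseteq V\times\Sigma$ *supports* a constraint $c$ if it contains an assignment to the variables $\operatorname{var}(c)$ that satisfies $c$.

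**Lemma A.1 (Tests).** *One can construct in polynomial time a set $\Omega$, whose size is a power of two, together with a constraint $c_\omega$ and a set $Q_\omega\subseteq V\times\Sigma$ for each $\omega\in\Omega$. For uniform $\omega$:*

1. *Every assignment $f$ has $\Pr[f\cap Q_\omega\neq\emptyset]\le q/h$.*
2. *If $\Phi$ is unsatisfiable, every $L\subseteq V\times\Sigma$ has*
$$\Pr[L\cap Q_\omega=\emptyset]\le 2/h\qquad\text{or}\qquad\Pr[L\text{ supports }c_\omega]\le2/h .$$

*Proof.* Let $U=\{(c,v,\sigma):c\in\mathcal C,\ v\in\operatorname{var}(c),\ \sigma\in\Sigma\}$, where repeated constraints count separately. Identify $U$ with a subset of the smallest field $\mathbb F$ of characteristic two with $|\mathbb F|\ge\max(|U|,hM)$. Fix $W\subseteq\mathbb F$ of density exactly $1/(hM)$.

Put $\Omega=\mathcal C\times\mathbb F^2$. For $\omega=(c,a,b)$, let $c_\omega=c$, and call $x\in U$ *marked* if $ax+b\in W$. Let $Q_\omega$ consist of the pairs $(v,\sigma)$ for which some triple $(c',v,\sigma)$ is marked. The marks are pairwise independent, each with probability $1/(hM)$.

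For $L\subseteq V\times\Sigma$, the number of triples $(c,v,\sigma)\in U$ with $(v,\sigma)\in L$ is

$$w(L)=\sum_{c\in\mathcal C}|L\cap(\operatorname{var}(c)\times\Sigma)| .$$

Let $Y$ count the marked triples among them. Then $\mathbb EY=w(L)/(hM)$ and $\operatorname{Var}Y\le\mathbb EY$. Moreover, $L\cap Q_\omega=\emptyset$ exactly when $Y=0$.

An assignment has $w(f)\le qM$, so Markov's inequality gives part 1.

For part 2, first suppose that $w(L)\ge h^2M$. Chebyshev's inequality gives $\Pr[Y=0]\le1/\mathbb EY\le1/h$.

Now suppose that $w(L)<h^2M$. Then at most a $1/h$ fraction of the constraints have $|L\cap(\operatorname{var}(c)\times\Sigma)|>h^3$. Give each variable an independent uniform value among those that $L$ lists for it, or an arbitrary value if there are none. Every other constraint supported by $L$ is satisfied with probability at least $h^{-3q}$. By Theorem 3.2, these constraints form at most a $2^{-\lambda}h^{3q}\le1/h$ fraction. In total, $L$ supports at most a $2/h$ fraction. ∎

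A Boolean function *splits* a pair of vectors if it accepts exactly one of them.

**Lemma A.2 (Twins).** *For all $\theta,\gamma\in(0,1)$ there are a constant $C$ and a reduction from $\Phi$ to $N$ pairs $(u_i^0,u_i^1)$ of vectors in $\{0,1\}^{m_0}$, where $N\ge|\Phi|$ is a power of two and $m_0\le N^C$. With $\eta_0=2^{-(\log N)^\gamma/C}$:*

1. *If $\Phi$ is satisfiable, some pattern $\psi^*$ rejects every $u_i^1$ and accepts all but an $\eta_0$ fraction of the $u_i^0$.*
2. *If $\Phi$ is unsatisfiable, every pattern splits at most $N^\theta$ pairs.*

*Proof.* **Bundles.** Take $\kappa$ from Theorem 3.3 for $\zeta=\theta/3$. Choose $\ell=\Theta(\log|\Phi|)$ such that

$$2^\ell\ge|\Phi|\qquad\text{and}\qquad\log|\Omega|\le\min(\ell/\kappa,\ \theta\ell/3).$$

Apply that theorem with $s=4/h$, so that $d=O(\ell/\lambda)$. Identify $\Omega$ with the bit strings of length $\log|\Omega|$, and truncate the output of $G$ to this length. Taking preimages under truncation preserves density. Hence, if $\Omega'\subseteq\Omega$ has density at most $2/h$, fewer than $2^{\theta\ell/3}$ strings $x$ satisfy $G(x,j)\in\Omega'$ for all $j$.

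For each $(x,y)\in\{0,1\}^\ell\times\Omega$, form the *bundle* of $d$ tests

$$G(x,1)\oplus y,\ \dots,\ G(x,d)\oplus y .$$

There are $N=2^\ell|\Omega|$ bundles, which we number $1,\dots,N$ in any order. Let $K=\lceil N^{2\theta/3}\rceil$. The bundles have two properties.

- **(B1)** For each $j$, the $j$-th test of a uniform bundle is uniform in $\Omega$.
- **(B2)** If $\Omega'$ has density at most $2/h$, fewer than $K$ bundles have all their tests in $\Omega'$.

Property (B1) holds because $y$ is uniform. For (B2), apply the bound above to $\Omega'\oplus y$ for each $y$, and note that $2^{\theta\ell/3}|\Omega|\le K$.

**Construction.** Let $Q_i$ be the union of the sets $Q_\omega$ over the tests of bundle $i$. Let $\mathcal A_i$ be the set of assignments to the variables of that bundle's $d$ constraints that satisfy all $d$ of them. We have $|\mathcal A_i|\le|\Sigma|^{qd}=2^{O(\ell)}$, and $\mathcal A_i$ can be listed in polynomial time.

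Create a coordinate $(j,\alpha)$ for every $j\in[N]$ and $\alpha\in\mathcal A_j$, and say that $j$ *owns* it. There are $N^{O(1)}$ coordinates. Define

$$u_i^0(j,\alpha)=1\iff j<i\ \text{ and }\ \alpha\cap Q_i\ne\emptyset .$$

Obtain $u_i^1$ from $u_i^0$ by setting all coordinates owned by $i$ to 1.

**Completeness.** Let $f$ satisfy all constraints, and let $f_j\in\mathcal A_j$ be its restriction to the variables of bundle $j$. Let $\psi^*$ require the value 0 at $(j,f_j)$ for every $j$. It rejects $u_i^1$ because of the coordinate $(i,f_i)$. It accepts $u_i^0$ whenever $f\cap Q_i=\emptyset$.

By (B1) and Lemma A.1, this condition fails for at most a $dq/h$ fraction of the indices $i$. Since $d=O(\log N)$ and $\log h=\Theta((\log N)^\gamma)$, that fraction is at most $\eta_0$ for a large enough constant $C$.

**Soundness.** Write a pattern as $\psi=\psi_0\wedge\psi_1$, where $\psi_b$ collects the predicates that require the value $b$. A pair split by $\psi$ is split by $\psi_0$ or by $\psi_1$.

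We have $u_i^0\le u_i^1$ coordinatewise, and the two vectors differ only on coordinates owned by $i$. So if $\psi_b$ splits pair $i$, then it accepts $u_i^b$ and mentions a coordinate owned by $i$.

Suppose that $\psi_1$ splits two pairs $i<j$. It then accepts $u_i^1$ and requires a 1 at a coordinate owned by $j$. But $u_i^1$ is zero on all such coordinates. Hence $\psi_1$ splits at most one pair.

Suppose that $\psi_0$ splits pairs $i_1<\dots<i_{2K}$. For each $r\le K$, choose a coordinate $(i_r,\alpha_r)$ that it mentions, and let

$$L=\alpha_1\cup\dots\cup\alpha_K .$$

Then $L$ supports $c_\omega$ for every test $\omega$ of the bundles $i_1,\dots,i_K$.

For $r\le K<r'$, the pattern $\psi_0$ accepts $u^0_{i_{r'}}$, so $u^0_{i_{r'}}(i_r,\alpha_r)=0$. As $i_r<i_{r'}$, this means that $\alpha_r\cap Q_{i_{r'}}=\emptyset$. Thus $L\cap Q_\omega=\emptyset$ for every test $\omega$ of the bundles $i_{K+1},\dots,i_{2K}$.

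By (B2), both $\{\omega:L\text{ supports }c_\omega\}$ and $\{\omega:L\cap Q_\omega=\emptyset\}$ have density greater than $2/h$. This contradicts Lemma A.1. Therefore $\psi$ splits at most $1+(2K-1)=2K\le N^\theta$ pairs. ∎

The next lemma takes its weights from Richardson extrapolation.

**Lemma A.3 (Sharing a label).** *Fix $k\ge2$. Let $H\ge4$ be a power of two and $t=H^{k+1}$. In time $H^{O(1)}$ one can construct multisets $E^+,E^-$ in $\{0,1\}^t$ of the same size $B=H^{O(1)}$, where the exponents depend only on $k$, such that:*

1. *Every function of at most $k$ coordinates has the same sum over $E^+$ as over $E^-$.*
2. *At most a $2/H$ fraction of $E^+$ is nonzero, and at most a $1/H$ fraction of $E^-$ is zero.*

*Proof.* Define integers $b_j$ by

$$P(X)=\prod_{e=1}^k(H^e-X)=\sum_{j=0}^kb_jX^j .$$

Then $b_0>0$ and $P(1)>0$. The coefficients alternate in sign, so

$$\sum_{j\ge1}|b_j|=b_0\Bigl(\prod_{e=1}^k(1+H^{-e})-1\Bigr)\le b_0\Bigl(\exp\frac1{H-1}-1\Bigr)\le\frac{2b_0}{H}. \tag{2}$$

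Index the coordinates by the field $\mathbb F_t$. For $0\le j\le k$, fix $W_j\subseteq\mathbb F_t$ of size $H^{j+1}$. Let $Y_j$ be the multiset of the $t^k$ vectors $(\mathbf 1[g(a)\in W_j])_{a\in\mathbb F_t}$, where $g$ ranges over the polynomials of degree less than $k$. In a uniform member of $Y_j$, any $k$ coordinates are independent bits with mean $p_j=H^{j-k}$.

Let $F$ depend on at most $k$ coordinates. Its average over $Y_j$ then has the form $\sum_{e=0}^kf_ep_j^e$, where the $f_e$ do not depend on $j$ and $f_0=F(\mathbf 0)$. Consequently,

$$\sum_{j=0}^kb_j\sum_{z\in Y_j}F(z)=t^k\sum_{e=0}^kf_eH^{-ke}P(H^e)=t^kP(1)F(\mathbf 0). \tag{3}$$

Let $E^-$ contain $b_j$ copies of $Y_j$ for each $b_j>0$. Let $E^+$ contain $|b_j|$ copies of $Y_j$ for each $b_j<0$, together with $t^kP(1)$ copies of $\mathbf 0$. Equation (3) is part 1. Taking $F\equiv1$ shows that the two multisets have the same size $B$, and $b_0t^k\le B\le2b_0t^k$.

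By (2), $E^+$ has at most $2b_0t^k/H\le2B/H$ nonzero members. In each $Y_j$, the Hamming weight has mean at least $H$ and variance at most its mean. By Chebyshev's inequality, at most a $1/H$ fraction of $Y_j$ is zero. The same therefore holds for $E^-$. ∎

*Proof of Theorem 4.5.* **Construction.** Apply Lemma A.2 with $\theta=\delta/2$ and some $\gamma\in(\beta,1)$. Choose a constant $k\ge2$ with $\delta(k+1)\ge C+1$. Let $H$ be the largest power of two with $H^{k+2}\le1/\eta_0$, and apply Lemma A.3. Then

$$\log H=\Theta((\log N)^\gamma),\qquad t\eta_0\le1/H,\qquad t=N^{o(1)},\qquad B=N^{o(1)} .$$

Identify $[N]$ with the field $\mathbb F_N$, and fix distinct $\xi_1,\dots,\xi_t\in\mathbb F_N$. For a polynomial $g$ over $\mathbb F_N$ of degree at most $k$ and a vector $z\in\{0,1\}^t$, define

$$x(g,z)=\bigl(u^{z_1}_{g(\xi_1)},\ \dots,\ u^{z_t}_{g(\xi_t)}\bigr)\in\{0,1\}^{tm_0}.$$

Let $X^\pm$ be the multiset of all $x(g,z)$ with $z\in E^\pm$. This sample has size $n=BN^{k+1}$ and dimension $tm_0\le N^{C+1}\le n^\delta$. It is constructed in polynomial time.

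**Completeness.** Apply $\psi^*$ to each of the $t$ blocks and take the conjunction. This pattern rejects $x(g,z)$ whenever $z\ne\mathbf 0$, so it accepts at most a $1/H$ fraction of $X^-$.

For uniform $g$, each $g(\xi_j)$ is uniform. The pattern therefore rejects $x(g,\mathbf 0)$ for at most a $t\eta_0\le1/H$ fraction of the polynomials $g$. It thus accepts at least a $1-3/H$ fraction of $X^+$. Since $\log n=\Theta(\log N)$ and $\gamma>\beta$, we have $3/H\le2^{-(\log n)^\beta}$.

**Soundness.** Any pattern $\psi$ is a conjunction of patterns $\psi^{(1)},\dots,\psi^{(t)}$, one on each block and some possibly empty. Let $I_j\subseteq\mathbb F_N$ index the pairs split by $\psi^{(j)}$. By Lemma A.2, $|I_j|\le N^\theta$.

For fixed $g$, the function $z\mapsto\psi(x(g,z))$ depends only on the coordinates $j$ with $g(\xi_j)\in I_j$. If there are at most $k$ such coordinates, Lemma A.3 shows that the positive and negative examples belonging to $g$ cancel exactly.

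Every other $g$ is determined by $k+1$ positions $j$ and a value in $I_j$ at each of them. There are at most $(tN^\theta)^{k+1}$ such polynomials, and each contributes at most $B$ in absolute value. Hence

$$\operatorname{disc}_S(\psi)\le B\,t^{k+1}N^{\theta(k+1)}\le n^{\delta/2+o(1)}\le n^\delta .\qquad∎$$

### A.3 Proofs of Theorems 4.1 and 4.4

**Lemma A.4 (From samples to databases).** *Given a sample $S$ of size $n_1$ and dimension $m$, and an integer $0\le J\le n_1$, one can construct in polynomial time a matched database $D$ over $A_1,\dots,A_m$ with $n=\Theta(n_1)$ tuples, $n\ge n_1$, and $ATE_D=\mu$. All its effects are $\pm1$. The following hold, with constants depending only on $\mu$ and $\tau$.*

1. *Every Boolean function $\varphi$ of the attributes with $\varphi(D)\ne D$ satisfies*
$$|ATE_{D\setminus\varphi(D)}-\mu|=O\bigl(\operatorname{disc}_S(\varphi)/|D\setminus\varphi(D)|\bigr).$$
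2. *If $\varphi$ $\eta_1$-separates $S$, where $\eta_1\le1/2$, then*
$$|ATE_{D\setminus\varphi(D)}-\tau|=O(\eta_1+J/n_1),\qquad|\varphi(D)|\le\bigl(\rho+O(\eta_1+J/n_1)\bigr)n .$$
3. *Every pattern with at least one predicate leaves at least $J$ tuples.*

*Proof.* Fix positive integers $a,b$ such that $a/(a+b)=\rho$ and $b(1+\tau)/2$ is an integer. Add $J$ copies of $0^m$ and $J$ copies of $1^m$ to each of $X^+$ and $X^-$. This changes no discrepancy.

Replace each example by units that have it as their attribute vector:

- A positive example gives $a$ units of effect $+1$.
- A negative example gives $b(1+\tau)/2$ units of effect $+1$ and $b(1-\tau)/2$ units of effect $-1$.

Then $n=2(a+b)(n_1+2J)$ and $ATE_D=\rho+(1-\rho)\tau=\mu$.

Suppose that $\varphi$ rejects $x$ positive and $y$ negative examples, counting the added ones. Then

$$|x-y|=\operatorname{disc}_S(\varphi),\qquad|D\setminus\varphi(D)|=2(ax+by),\qquad ATE_{D\setminus\varphi(D)}=\frac{ax+b\tau y}{ax+by}.$$

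Subtracting $\mu$ and $\tau$ gives

$$ATE_{D\setminus\varphi(D)}-\mu=\frac{ab(1-\tau)(x-y)}{(a+b)(ax+by)},\qquad ATE_{D\setminus\varphi(D)}-\tau=\frac{a(1-\tau)x}{ax+by}.$$

The first identity proves part 1.

In part 2 we have $x\le\eta_1n_1+2J$ and $y\ge n_1/2$, so the second identity bounds the distance to $\tau$. The number of deleted tuples is at most $2a(n_1+2J)+2b(\eta_1n_1+2J)$, and the first term equals $\rho n$.

Part 3 holds because every predicate rejects $0^m$ or $1^m$. ∎

*Proof of Theorem 4.1.* Apply Theorem 4.5 with parameters $\delta/3$ and $\beta'\in(\beta,1)$ to get a sample of size $n_1$. Apply Lemma A.4 with $J=\lceil n_1^{1-\delta/3}\rceil$. Clearly $m\le n^\delta$.

If $\Phi$ is satisfiable, both error terms in part 2 of the lemma are $O\bigl(2^{-(\log n_1)^{\beta'}}+n_1^{-\delta/3}\bigr)$, which is at most $\eta$. If $\Phi$ is unsatisfiable, parts 1 and 3 bound every shift by

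$$O(n_1^{\delta/3}/J)=O(n_1^{-1+2\delta/3})\le n^{-1+\delta}.\qquad∎$$

*Proof of Theorem 4.4.* Apply Lemma A.2 with $\theta=\delta/2$ and $\gamma\in(\beta,1)$. Let $X^+$ consist of the vectors $u_i^0$ and $X^-$ of the vectors $u_i^1$. Apply Lemma A.4 with $J=0$.

If $\Phi$ is satisfiable, $\psi^*$ $\eta_0$-separates the sample, and $\eta_0=o(\eta)$. Part 2 of Lemma A.4 gives the required repair.

If $\Phi$ is unsatisfiable, an $r$-combination can split a pair only if one of its $r$ patterns does. Its discrepancy is therefore at most $rN^{\delta/2}$. Part 1 of Lemma A.4 gives the stated bound. ∎

### A.4 Proofs of Corollaries 4.2 and 4.6

*Proof of Corollary 4.2.* A pattern is a certificate for membership in NP. For large $n$ we have $\eta\le\epsilon$ and $n^{-1+\delta}<\mu-\tau-\epsilon$. The database of Theorem 4.1 thus has a repair if and only if $\Phi$ is satisfiable. A pattern that changes the ATE by more than $n^{-1+\delta}$ also certifies satisfiability, so an algorithm that finds one under the promise would decide 3-SAT.

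For AVG, keep only the treated tuples. A unit of effect $e=\pm1$ has treated outcome $(1+e)/2$. Before and after any pattern deletion, the average outcome is therefore $(1+ATE)/2$, and the same argument applies. ∎

*Proof of Corollary 4.6.* Apply Theorem 4.5 with $\delta=1/(2a+1)$. If $\Phi$ is satisfiable, some monomial has error at most $2^{-(\log n)^\beta}\le2^{-(\log m)^\beta}$.

Suppose that $\Phi$ is unsatisfiable. A decision tree with at most $m^a$ leaves is a sum of at most $m^a$ patterns, one for each accepting leaf. Its discrepancy, like that of a single monomial, is at most $m^an^\delta$. Since $m^{2a}n^\delta\le n$, its advantage over $1/2$ is at most $m^an^\delta/(2n)<m^{-a}$. A hypothesis with the stated error therefore certifies satisfiability. ∎

### A.5 Proof of Proposition 4.3

Let $\Gamma$ be the set of deleted units, and let $\rho''\le\rho'$ be the fraction of all units that it contains. Effects are at most 1, so $\mu\le\rho''+(1-\rho'')\tau'$. This proves part 1.

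For a set $\Lambda$ of units, let $s(\Lambda)=\sum_{u\in\Lambda}(e_u-\mu)$, where $e_u$ is the effect of $u$. Deleting $\Lambda$ lowers the ATE by $s(\Lambda)/(n/2-|\Lambda|)$. Hence

$$s(\Gamma)\ge(\mu-\tau')(1-\rho')\,n/2 .$$

Call a maximal set of units with identical attribute values a *cell*. Every cell is defined by a pattern, and $\Gamma$ is a disjoint union of at most $\rho'n/2$ cells. So some cell $\Lambda\subseteq\Gamma$ has $s(\Lambda)\ge(\mu-\tau')(1-\rho')/\rho'$. Deleting it lowers the ATE by at least $2s(\Lambda)/n$. Trying every cell within the size budget proves part 2. ∎

### A.6 Proof of Theorem 4.7

For finite sets $A'\subseteq A\subseteq\mathbb R$, say that $A'$ *$w$-represents* $A$ if every closed interval of length at least $w$ that meets $A$ also meets $A'$. This relation is transitive and is preserved by unions. It has three further properties.

- **Trimming.** Trimming $A$ at width $w$ gives a set that $w$-represents $A$. Indeed, let an interval $I$ contain $a\in A$, and let $a^-\le a\le a^+$ be the extreme elements of its bucket. If $I$ contains neither of them, then $I\subseteq(a^-,a^+)$, so $I$ is shorter than $w$.
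- **Sums.** If $A'$ and $B'$ $w$-represent $A$ and $B$, then $A'+B'$ $w$-represents $A+B$. Given $a+b\in I$, first choose $a'\in A'\cap(I-b)$, and then choose $b'\in B'\cap(I-a')$.
- **Scaling.** If $A'$ $w$-represents $A$ and $0<|c|\le n$, then $cA'$ $(nw)$-represents $cA$.

Consider first the algorithm of Section 6 without trimming. Then $S_{z,b,j}$ is the set of all sums of $j$ outcomes from its arm. The set $C_{z,j}$ consists of all values $j(\bar O_{z,1}-\bar O_{z,0})$ attainable by retaining $j$ tuples of stratum $z$ with both arms present, and an emptied stratum contributes 0. By (1), for $j\ge1$ the final set $U_j$ is exactly

$$\{\,j\cdot ATE_{D'}:\ D'\subseteq D,\ |D'|=j,\ ATE_{D'}\text{ is defined}\,\}.$$

Now restore trimming. By induction, each computed $S_{z,b,j}$ $(2\epsilon/n)$-represents its untrimmed version. The factors in Step 2 have absolute value at most $n$, so each computed $C_{z,j}$ and $U_j$ $2\epsilon$-represents its untrimmed version.

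The interval in Step 4 has length $2j\epsilon\ge2\epsilon$. It therefore meets the computed $U_j$ if and only if some repair retains exactly $j$ tuples. The largest such $j$ gives a minimum repair.

All numbers lie in $[-nR,nR]$, so every trimmed set has $O(1+n^2R/\epsilon)$ elements. The algorithm performs polynomially many operations on these sets. Each stored number is the exact value determined by a subset of the input, and so has polynomial bit length. The running time is thus polynomial in the input length and $R/\epsilon$. ∎
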